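\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cmax}{C_{\max}}
\newcommand{\amax}{a_{\max}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\umax}{u_{\max}}
\newcommand{\nr}{\mathrm{nr}}
\newcommand{\prmu}{\mathrm{prmu}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\outp}{\mathrm{out}}
\newcommand{\jA}{\mathsf{A}}
\newcommand{\jB}{\mathsf{B}}
\newcommand{\jS}{\mathsf{S}}
\newcommand{\jF}{\mathsf{F}}

\title{Material Consumption Scheduling\\ with Small Requirements and Few Supply Changes:\\
Tractable for Three Resources, W[1]-Hard for Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

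\begin{abstract}
In \textsc{Material Consumption Scheduling}, jobs on a single machine consume
non-renewable resources, and the makespan is to be minimized. The
fixed-parameter algorithms of Bentert et al.\ need few supply dates, so they do
not cover even a supply that flows at a constant rate. We count instead the
number~$\kappa$ of maximal intervals in which the same amounts arrive at every
time step. For every fixed number of resources, we determine the complexity for
the parameter $\amax+\kappa$, where $\amax$ is the largest requirement. With at
most three resources the problem is fixed-parameter tractable, for arbitrary
processing times and supply rates. With four or more it is W[1]-hard, even in
unary. The algorithm rests on a structural theorem: the count vectors of firing
sequences form an effectively semilinear set in every Petri net with three
places. This fails for four places. The theorem also implies that makespan
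minimization in three-machine flow shops and in four-machine permutation flow
shops is fixed-parameter tractable in the largest processing time. The
three-machine case answers a question of Mnich and van Bevern.
\end{abstract}

\section{Introduction}

Picture a plant with one mixing vessel and a few tanks fed by pipelines. Each
order draws prescribed amounts from the tanks when it starts and then occupies
the vessel for a while. The pipelines deliver at every time step, but their
rates change only occasionally. We want to finish all orders as early as
possible.

For a small instance, take one tank that receives two units at each of the times
$0,\dots,3$ and one unit at each of the times $4,\dots,7$. Four orders have
(length, requirement) equal to $(2,2)$, $(2,3)$, $(1,4)$, and $(1,3)$. Starting
them at times $0$, $2$, $4$, and $7$ is feasible. It is also optimal, as the
last order has to wait for the last delivery. There are eight supply dates, but
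the supply has only three phases: rate two, rate one, and rate zero. In general,
the problem reads as follows, where $\N=\{0,1,\dots\}$.

\begin{quote}
\textsc{Material Consumption Scheduling} ($1|\nr=r|\cmax$)

\textbf{Input:} Jobs $J_1,\dots,J_n$ with integer processing times (lengths)
$p_j\ge1$ and requirements $a_j\in\N^r$, and deliveries $\tilde b(t)\in\N^r$ for
$t\in\N$, finitely many of them nonzero.

\textbf{Task:} Schedule the jobs on one machine without preemption and with
minimum makespan, such that for every~$t$ the jobs started by time~$t$ require
at most $b(t):=\sum_{t'\le t}\tilde b(t')$ in total.
\end{quote}

Bentert, Bredereck, Gy\"orgyi, Kaczmarczyk, and Niedermeier~\cite{BBGKN} began
the parameterized study of this problem. They proved that, for every fixed~$r$,
it is fixed-parameter tractable in $\amax+q$. Here $\amax$ is the largest entry
of a requirement and $q$ is the number of supply dates. The parameters of all
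their fixed-parameter algorithms bound~$q$. For our plant, however, $q$ is as
large as the planning horizon.

We therefore count changes of the supply. A \emph{regime} is a maximal interval
of integer times on which $\tilde b$ is constant, and this constant is its
\emph{rate}. Let $\kappa$ be the number of regimes. Always $\kappa\le 2q+1$,
while $q$ is not bounded by any function of~$\kappa$. We ask whether $\kappa$
can take the place of~$q$. The answer depends on the number of resources, and it
changes between three and four.

\paragraph{Related Work.}
The problem is NP-hard for one resource and two supply dates~\cite{Carlier}, and
hence for constant~$\kappa$. For further complexity and approximation results,
see~\cite{GHK,GK} and the references in~\cite{BBGKN}. Constant rates are a
classical special case. One resource with unit rate gives the polynomial-time
solvable two-machine flow shop~\cite{TKE}. Several resources with unit rates
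give two-stage assembly scheduling, which is strongly NP-hard already for two
resources~\cite{LCL,Potts}. Bentert et al.\ ask for more results on multiple
resources. They also ask whether, for constantly many resources and unary
encoding, the parameter~$\amax$ alone gives fixed-parameter tractability.

Few job types often lead to small integer programs, most recently for
high-multiplicity bin packing~\cite{KK}. The program in~\cite{BBGKN} uses that
the order of the jobs between two supply dates is irrelevant. Inside a regime
the order matters, and every prefix of it is constrained. The same difficulty
arises in flow shops. There the Steinitz lemma gives additive
approximations~\cite{Sev}, and Mnich and van Bevern~\cite[Open Problem~11]{MvB}
ask whether $F3||\cmax$ can be solved exactly by a fixed-parameter algorithm in
the largest processing time~$\pmax$.

Ordering the jobs of a regime is a case of the legal firing sequence problem for
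Petri nets~\cite{Wat}. The closest structural result we know is due to Hopcroft
and Pansiot~\cite{HP}: reachability sets are semilinear for vector addition
systems of dimension at most five, and for those with states and dimension at
most two. Their theorem concerns the reachable configurations. We also need to
know how often each transition fires, which adds one dimension per transition.

\paragraph{Preliminaries and Notation.}
Inequalities and minima of vectors are taken componentwise. We write $\umax$ for
the last supply date and $|I|$ for the input size, and we assume $\amax\ge1$.
A problem is \emph{fixed-parameter tractable} (FPT) in~$k$ if it can be solved
in $f(k)\cdot|I|^{O(1)}$ time for a computable~$f$. A W[1]-hard problem, such as
\textsc{Clique} parameterized by the clique size, has no such algorithm unless
$\mathrm{FPT}=\mathrm{W[1]}$; see~\cite{DF}.

\paragraph{Primer on Our Tools.}
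A \emph{formula} is built with $\wedge$, $\vee$, and $\exists$ from linear
equations and inequalities (its \emph{atoms}) with integer coefficients and
variables over~$\N$. Its \emph{size} is the number of variables plus the number
of atoms. The sets defined by formulas are the \emph{semilinear} sets. Our
algorithms use three known results.

\begin{fact}[Steinitz lemma~\cite{GS}]\label{f:steinitz}
Vectors in $\mathbb R^r$ with sum zero and maximum norm at most~$1$ can be
ordered so that all partial sums have maximum norm at most~$r$.
\end{fact}

\begin{fact}[Parikh's theorem~\cite{Parikh}, in the form of~\cite{VSS}; see
also~\cite{HL}]\label{f:parikh}
Given a pushdown automaton, one can compute in polynomial time a formula that
defines the letter-count vectors of the accepted words.
\end{fact}

\begin{fact}[\cite{Lenstra,Kannan}]\label{f:ilp}
Feasibility of an integer linear program with $\ell$ variables can be decided in
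$\ell^{O(\ell)}$ times polynomial time.
\end{fact}

The same time bound holds for satisfying a formula of size~$\ell$ together with
any number of further linear inequalities in its variables. Indeed, one solves
one program for each of the at most $2^\ell$ sets of atoms that make the formula
true.

\paragraph{Our Contributions.}
Table~\ref{tab:results} shows the classification. For four resources, the
problem is W[1]-hard in $\amax+\kappa$ (Theorem~\ref{thm:hard}). In particular,
this answers the above question on~$\amax$ for four or more resources. For at
most three resources, the problem is FPT in $\amax+\kappa$
(Theorem~\ref{thm:fpt}). Processing times and rates need not be bounded, and
identical jobs may be given with binary multiplicities.

The main ingredient of the algorithm is Theorem~\ref{thm:net}. It describes by a
small formula which multisets of transitions of a Petri net with three places
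can be fired in some order. The same theorem shows that $F3||\cmax$ and
$F4|\prmu|\cmax$ are FPT in~$\pmax$ (Theorem~\ref{thm:flow}), which solves the
problem of Mnich and van Bevern.

\begin{table}[t]
\centering
\caption{The complexity of $1|\nr=r|\cmax$ for fixed~$r$. The last column is
new.}\label{tab:results}
\smallskip
\begin{tabular}{lccc}
\toprule
 & $\kappa$ & $\amax+q$ & $\amax+\kappa$\\
\midrule
$r\le3$ & para-NP-hard~\cite{Carlier} & FPT~\cite{BBGKN}
        & FPT (Theorem~\ref{thm:fpt})\\
$r\ge4$ & para-NP-hard~\cite{Carlier} & FPT~\cite{BBGKN}
        & W[1]-hard (Theorem~\ref{thm:hard})\\
\bottomrule
\end{tabular}
\end{table}

\section{Computational Hardness for Four Resources}

We begin with the negative half of the classification.

\begin{theorem}\label{thm:hard}
For every fixed $r\ge4$, $1|\nr=r|\cmax$ is W[1]-hard parameterized by
$\amax+\kappa$, even if all numbers are encoded in unary.
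\end{theorem}

It suffices to treat $r=4$. We ask whether the makespan can be $\sum_jp_j$. In
this section, therefore, a \emph{schedule} is feasible, starts at time~$0$, and
never idles.

The reduction stores a graph in the processing times. Among jobs with equal
requirements the longer ones are preferred, so the processing times act as a
concave function. We construct a convex counterpart: under a constant supply
rate, $2\mu$ special jobs allow certain other jobs to keep the machine busy for
about $10\mu^2$ steps. A concave function that almost cancels this parabola then
tests whether $\mu$ lies in an arbitrary given set.

Moving a counter back and forth, and forcing lossy doublings to be exact by a
final test, are known devices for vector addition systems~\cite{HP,CLLLM}.
Encoding choices by numbers with distinguishable sums is also standard;
compare~\cite{JKMS}.

\paragraph{From Cliques to Equations.}
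Take a graph on the vertices $0,\dots,\nu-1$ and a clique size $k\ge2$. Put
$\lambda(u):=3(2\nu u^2+u)$ and $Z:=2\lambda(\nu)$. The sum
$\lambda(u)+\lambda(v)$ determines $u+v$ and $u^2+v^2$, and hence the multiset
$\{u,v\}$. Introduce variables $\mu_1,\dots,\mu_k$ with domain
$\{\lambda(u):u\text{ a vertex}\}$. For $1\le i<j\le k$, introduce a variable
$\mu_{ij}$ with domain $\{Z-\lambda(u)-\lambda(v):uv\text{ an edge}\}$ and the
equation
\begin{equation}\label{eq:system}
\mu_i+\mu_j+\mu_{ij}=Z.
\end{equation}
This system is solvable if and only if the graph has a clique of size~$k$. Every
domain consists of multiples of three in $[0,Z]$. We number the equations from
$1$ to $d:=\binom k2$ and set
\[
Q(\mu):=10\mu^2+7\mu,\quad \phi:=Q(Z),\quad \omega:=2^{d+3},\quad
R:=2\omega Z,\quad N:=R+\omega\phi,\quad L:=40ZN.
\]

\paragraph{Levels and Blocks.}
The first two resources are the \emph{control resources}, and the other two are
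the \emph{register resources}. Each variable owns $2d+4$ \emph{levels}. We
number all levels arbitrarily from $1$ to $\Lambda:=(k+d)(2d+4)$. On level~$g$,
we measure the two control resources in units of $3\cdot6^g$ and
$3\cdot6^{\Lambda-g}$, respectively. Every job has a level and a \emph{shape} in
$\{1,\dots,5\}^2$, which is its control requirement in the units of its level.
This separates the levels:
\begin{itemize}
\item[$(*)$] In the units of level~$g$, every job of another level requires at
least six units of some control resource.
\end{itemize}

Starting at time~$0$, we lay out consecutive half-open time intervals called
\emph{blocks}. Each block has a level, in whose units we state its control
deliveries. Its \emph{local time} starts at zero. When the last block ends, we
deliver the total requirement of all jobs. On every level, the jobs will be at
least as long in total as the blocks. A schedule is thus busy throughout all
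blocks.

A time~$t$ is \emph{clean} if no job runs across~$t$ and the jobs started
before~$t$ have used up all control resources delivered before~$t$. The
\emph{register} at a clean time~$t$ is the pair $(x,y)\in\N^2$ of register
resources delivered before~$t$ and not used by these jobs. Time~$0$ is clean and
has an empty register.

\paragraph{Batches.}
A \emph{class} consists of all jobs of one level and one shape. Consider a class
whose jobs all have the same length $p\in\{1,3\}$, and whose shape is minimal on
its level with respect to~$\le$. A \emph{batch} of $c$ jobs of this class is a
block of length~$cp$. By local time~$t$ it has delivered $\min\{t+p,cp\}/p$
times the shape. These amounts are integral, as the units are multiples of
three. At local time~$0$, it also delivers a specified vector of register
resources.

\begin{lemma}\label{lem:batch}
If a batch of $c$ jobs starts at a clean time, then it is filled by exactly $c$
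jobs of its class and ends at a clean time. Any $c$ unused jobs of the class can
fill it, provided that the register plus the register delivery covers their
total register requirement.
\end{lemma}
\begin{proof}
After $i<c$ jobs of the class, the local time is $ip$ and the control stock
equals the shape. By $(*)$ and minimality, this stock suffices exactly for the
jobs of the class. After $c$ jobs, all control resources are used up. The
register resources arrive at the beginning, so only their total matters.
\end{proof}

\paragraph{Sweeps.}
A \emph{sweep} is a block of length $3\phi$ that, by local time~$t$, has
delivered $\min\{t+4,3\phi\}$ units of each of the four resources. The jobs of
its level are listed in Table~\ref{tab:sweep}. We call $\jS,\jS'$
\emph{switches} and $\jF,\jF'$ \emph{fillers}.

\begin{table}[t]
\centering
\caption{The jobs of a sweep level. The last two columns show how a job changes
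the balances defined in the proof of Lemma~\ref{lem:sweep}.}\label{tab:sweep}
\smallskip
\begin{tabular}{ccccccc}
\toprule
job & copies & length & shape & register requirement & state & register\\
\midrule
$\jA$   & $\phi$ & 4 & $(4,4)$ & $(6,2)$ & $0$  & $(-2,+2)$\\
$\jB^+$ & $\phi$ & 3 & $(1,5)$ & $(3,3)$ & $+2$ & $(0,0)$\\
$\jB^-$ & $\phi$ & 3 & $(5,1)$ & $(1,5)$ & $-2$ & $(+2,-2)$\\
$\jS$   & $2Z$   & 3 & $(4,2)$ & $(1,3)$ & $-1$ & $(+2,0)$\\
$\jS'$  & $2Z$   & 3 & $(4,2)$ & $(5,3)$ & $-1$ & $(-2,0)$\\
$\jF$   & $\phi$ & 3 & $(3,3)$ & $(3,3)$ & $0$  & $(0,0)$\\
$\jF'$  & $\phi$ & 3 & $(3,3)$ & $(3,3+3\omega)$ & $0$ & $(0,-3\omega)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:sweep}
Let a sweep start at a clean time with an empty register and with all jobs of
its level unused. Then it is filled by jobs of its level and ends at a clean
time. It contains an even number $2\mu$ of switches. If it contains $f$ fillers,
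$f'$ jobs~$\jF'$, and $\sigma'$ jobs~$\jS'$, then its final register $(x,y)$ and
these numbers satisfy
\[
3f\ge3\phi-Q(\mu)\qquad\text{and}\qquad x+y=4\mu-4\sigma'-3\omega f'.
\]
Conversely, for every multiple $\mu\in[0,Z]$ of three, the sweep can be filled
with $2\mu$ switches, $3f=3\phi-Q(\mu)$, and $\sigma'=f'=0$.
\end{lemma}
\begin{proof}
After jobs of total length~$t$ in the sweep, the \emph{balance} of a resource is
$t$ minus the amount these jobs consumed. The supply is at most four units ahead
of the local time. Hence
\begin{equation}\label{eq:guard}
\text{after a job of length $p$, every balance is at least $p-4$.}
\end{equation}
We claim that the control balances are always $(s,-s)$ for some \emph{state}
$s\in\{-1,0,1\}$. This holds initially with $s=0$. If it holds before a job,
then both control stocks are at most five, so by $(*)$ the job is in
Table~\ref{tab:sweep}. The entries of its shape sum to twice its length.
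Together with~\eqref{eq:guard}, this proves the claim.

The sweep delivers $6\phi$ control units in total. The jobs started in it thus
have total length at most~$3\phi$. The machine is busy, so equality holds, the
sweep ends at a clean time, and the final state is~$0$. The final register
consists of the final register balances.

By~\eqref{eq:guard}, job $\jA$ runs only in state~$0$, job $\jB^+$ only from
$-1$ to~$1$, and job $\jB^-$ only from $1$ to~$-1$. A switch leads from $0$
to~$-1$ or from $1$ to~$0$. So the number of switches is even, and the table
gives the formula for $x+y$.

Now compute the register balances as if every $\jS'$ were $\jS$ and every $\jF'$
were~$\jF$. These \emph{ideal} balances are even and at least as large as the
true ones. By~\eqref{eq:guard} they are nonnegative. Their sum is twice the
number of switches so far. Right after switch $2j-1$, the second ideal balance
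is at most $2(2j-2)$, as that switch does not change it. Until switch~$2j$ there
are therefore at most $2j-2$ jobs~$\jB^-$, and the number of jobs~$\jB^+$ is
larger by exactly one. After switch~$2j$, the first ideal balance is at
most~$4j$, so at most $2j$ jobs~$\jA$ run before the next switch or the end. No
job~$\jA$ precedes the first switch. The total length of the non-fillers is thus
at most
\[
\sum_{j=1}^{\mu}\bigl(6+3(4j-3)+8j\bigr)=Q(\mu),
\]
which gives $3f\ge3\phi-Q(\mu)$.

For the converse, run $\jS\,\jB^+(\jB^-\jB^+)^{2j-2}\,\jS\,\jA^{2j}$ for
$j=1,\dots,\mu$, and then $\phi-Q(\mu)/3$ jobs~$\jF$. There are enough copies of
each job. Iteration~$j$ takes the register balances from $(0,4j-4)$ via $(4j,0)$
to $(0,4j)$. All balances stay nonnegative, except that a control balance may be
$-1$ after a job of length three that is not the last job. If a job ends at
local time~$t$, then at least $t$ units of each resource have arrived when it
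starts. If it has length three and is not last, then $t+1$ units have arrived.
The sequence is therefore feasible.
\end{proof}

\paragraph{Modules.}
Fix a variable with domain~$W$. Its \emph{module} consists of the following
blocks, in this order, on the levels it owns.
\begin{enumerate}
\item A sweep.
\item A batch of $2Z$ switches of that sweep's level, with register delivery
$2Z\cdot(5,3)$. It adds $(4,0)$ to the register for every job~$\jS$ it uses.
\item \emph{Rounds} $0,\dots,d$. A round consists of two batches of $R$ jobs,
each on a new level. These levels contain only unit-length jobs of
shape~$(1,1)$.
\begin{itemize}
\item The first level has $R$ \emph{marked} jobs with register requirement
$(1,0)$ and $R$ other jobs with $(0,1)$. Its batch delivers $(0,R)$. Using $c$
marked jobs adds $(-c,c)$ to the register.
\item The second level has $R$ marked jobs with register requirement $(0,1)$ and
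$R$ other jobs with $(2,0)$. Its batch delivers $(2R,0)$. Using $c'$ marked jobs
adds $(2c',-c')$ to the register.
\end{itemize}
\item A batch of $\phi$ fillers of the sweep's level, with register delivery
$\phi\cdot(3,3+3\omega)$. It adds $(0,3\omega)$ to the register for every
job~$\jF$ it uses.
\item A \emph{test block} on a new level, defined next.
\end{enumerate}
The shapes $(4,2)$ and $(3,3)$ are minimal in Table~\ref{tab:sweep}, so the
batches in Steps 2 and~4 are well-defined.

For $0\le i\le2Z$, let $h(i):=Q(i)$ if $i\in W$, and $h(i):=Q(i)+1$ otherwise.
For $0\le i<2Z$, the difference $\delta_i:=h(i+1)-h(i)$ lies in
$[20i+16,20i+18]$. So the $\delta_i$ increase and lie between $16$ and~$40Z$.
The level of the test block has the following jobs, all of shape $(1,1)$:
\begin{itemize}
\item for each $0\le i<2Z$, $\omega$ jobs of length $L+\delta_i$ with register
requirement $(1,0)$;
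\item $N$ jobs of length $L+1$ with register requirement $(0,1)$;
\item $N$ jobs of length $L$ with register requirement $(0,0)$.
\end{itemize}
The test block has length $NL+\omega h(2Z)$. Its only delivery consists of $N$
units of each control resource at local time~$0$.

\begin{lemma}\label{lem:module}
Let a module start at a clean time with an empty register and with all its jobs
unused. Then it is filled by its own jobs and ends at a clean time with an empty
register. Moreover, there is a $\mu\in W$ such that, for all $1\le\ell\le d$,
the first batch of round~$\ell$ uses exactly $2^\ell(8Z-4\mu)$ marked jobs.
Conversely, the module can be filled in this way for every $\mu\in W$.
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:batch} and~\ref{lem:sweep} apply successively to Steps 1--4. Let
$\mu,f,f',\sigma'$ be as in Lemma~\ref{lem:sweep}. Step~2 needs $2Z$ of the $4Z$
switches, so $\mu\le Z$. It uses at most $2Z-(2\mu-\sigma')$ jobs~$\jS$. After
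Step~2, the register sum is therefore at most $8Z-4\mu-3\omega f'$.

Consider a round that starts with register $(x,y)$. It raises the register sum
by~$c'$, where $c\le x$ and $c'\le y+c$. Thus it at most doubles the sum. It
doubles the sum exactly if and only if $c=x$ and $c'=x+y$, and then it ends with
register $(2(x+y),0)$. Put
\[
V:=2^{d+1}(8Z-4\mu)=\omega(2Z-\mu)\le R.
\]
After Step~3, the register sum is at most $V-3\omega f'$. Step~4 uses at most
$\phi-(f-f')\le Q(\mu)/3+f'$ jobs~$\jF$ and leaves the first component of the
register unchanged. So the test block starts with a register $(x,y)$ satisfying
\begin{equation}\label{eq:register}
x\le V\qquad\text{and}\qquad x+y\le V+\omega Q(\mu).
\end{equation}

Any $N-1$ jobs of the instance have total length at most $(N-1)(L+40Z)<NL$.
Hence at least $N$ jobs start in the test block. The block delivers $2N$ control
units in total. A job of its level needs two, and by $(*)$ any other job needs
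more. Consequently, exactly $N$ jobs start in the block, all of its level, and
they use up the control resources.

For $0\le z\le R$, let $\tau(z)$ be the sum of the $z$ largest excesses over~$L$
among the jobs with register requirement $(1,0)$. Then $\tau(z)-z$ is strictly
increasing, and $\tau(V)=\omega\bigl(h(2Z)-h(\mu)\bigr)$. Let $NL+E$ be the total
length of the $N$ jobs. The machine is busy throughout the block,
so~\eqref{eq:register} gives
\begin{align*}
\omega h(2Z)\le E&\le\tau(x)+y\le\tau(x)-x+V+\omega Q(\mu)\\
&\le\tau(V)+\omega Q(\mu)
=\omega h(2Z)-\omega\bigl(h(\mu)-Q(\mu)\bigr)\le\omega h(2Z).
\end{align*}
Equality holds throughout. So the block ends at a clean time, the register is
used up, $x=V$, and $\mu\in W$. Further, $x=V$ is possible only if the sum after
Step~2 equals $8Z-4\mu$ and every round doubles it exactly. Each round
$\ell\ge1$ then starts with register $(2^\ell(8Z-4\mu),0)$, and its first batch
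uses the claimed number of marked jobs.

Conversely, let $\mu\in W$. Fill the sweep as in the converse part of
Lemma~\ref{lem:sweep}. Use all remaining jobs~$\jS$ in Step~2, and fill up with
jobs~$\jS'$. Double exactly in every round, which is possible as $V\le R$. Use
all remaining jobs~$\jF$ in Step~4, and fill up with jobs~$\jF'$. The register
is now $(V,\omega Q(\mu))$, and its sum is at most~$N$. In the test block, use
the $V$ longest jobs with register requirement $(1,0)$ and $\omega Q(\mu)$ jobs
of length $L+1$. Add jobs of length~$L$ until there are $N$ jobs. They fill the
block exactly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We first lay out the modules of all variables. Then we add three batches of $R$
jobs for each equation $\ell=1,\dots,d$, one for each variable of the equation.
The batch of a variable lies on the first level of its round~$\ell$. With
$C_\ell:=20\cdot2^\ell Z\le3R$, the first of the three batches has register
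delivery $(3R-C_\ell,C_\ell)$, and the other two have none.

We check that on every level the jobs are at least as long as the blocks. On a
sweep level, the blocks have total length $6\phi+6Z$, which the fillers and
switches cover. A level of a round has $2R$ jobs and at most two batches. On a
test level, the jobs have total length at least $2NL$, and
$\omega h(2Z)\le\omega(4\phi+1)\le NL$.

By Lemma~\ref{lem:module}, a schedule selects a value from the domain of every
variable, and every selection is possible. After the modules, the time is clean
and the register is empty. Suppose that this is also so when the batches of
equation~$\ell$ start, and that its variables have the values $\mu,\mu',\mu''$.
Exactly $R$ jobs remain on each of the three levels, and by
Lemma~\ref{lem:batch} all of them must be used. Their register requirement is
$(3R-\Sigma,\Sigma)$, where
\[
\Sigma=2^\ell\bigl(24Z-4(\mu+\mu'+\mu'')\bigr).
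\]
The three batches can therefore be filled if and only if $\Sigma=C_\ell$, that
is, $\mu+\mu'+\mu''=Z$. In that case they end at a clean time with an empty
register. After the last block, the remaining jobs can run in any order. Hence a
schedule exists if and only if~\eqref{eq:system} is solvable.

There are $O(k^4)$ blocks, and the delivery vector changes $O(1)$ times per
block. Thus $\kappa=O(k^4)$. Also
$\amax\le\max\{15\cdot6^\Lambda,3+3\omega\}=2^{O(k^4)}$. The number of jobs, the
time horizon, and all other numbers are at most $2^{O(k^4)}\nu^{O(1)}$. So we
have a parameterized reduction even if all jobs and deliveries are listed
individually and in unary.
\end{proof}

\section{Parameterized Tractability for Three Resources}

A sweep uses two resources as counters and two more to store a state. We now
show that three resources cannot produce such nonlinear behavior. We first prove
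this for Petri nets and then return to scheduling.

\subsection{Identifying Structured Firing Sequences}

A \emph{Petri net} with $r$ \emph{places} is a finite set~$\Theta$ of
\emph{transitions}. Each $\theta\in\Theta$ has vectors
$\inp(\theta),\outp(\theta)\in\{0,\dots,\Delta\}^r$, where $\Delta\ge1$, and the
\emph{effect} $e(\theta):=\outp(\theta)-\inp(\theta)$. A \emph{marking}
$s\in\N^r$ gives the number of tokens in each place. Transition~$\theta$ is
\emph{enabled} at~$s$ if $s\ge\inp(\theta)$, and \emph{firing} it leads to
$s+e(\theta)$. For $x\in\N^\Theta$, put $e(x):=\sum_\theta x_\theta e(\theta)$.
A pair $(s,x)\in\N^r\times\N^\Theta$ is \emph{realizable} if some firing
sequence from~$s$ uses each~$\theta$ exactly $x_\theta$ times.

\begin{theorem}\label{thm:net}
For a Petri net with at most three places, one can compute in
$(\Delta+|\Theta|)^{O(1)}$ time a formula that defines the set of realizable
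pairs.
\end{theorem}

Call a set of pairs \emph{simple} if a formula for it can be computed within
this time bound. The \emph{composition} of realizable pairs $(s,x)$ and
$(s+e(x),x')$ is the realizable pair $(s,x+x')$. If a set of realizable pairs is
simple, then so is the set of compositions of polynomially many of its members:
take one copy of the formula per member and quantify over the pieces. The
\emph{trivial} pairs, in which $x$ is zero or consists of one transition enabled
at~$s$, form a simple set.

Put $K:=7\Delta$ and $M:=K+K\Delta$. A marking is \emph{full} if every place has
at least $K$ tokens. It is \emph{narrow} if at most one place has $M$ or more
tokens. A pair $(s,x)$ is \emph{full} if $s$ and $s+e(x)$ are full markings. It
is \emph{narrow} if some firing sequence realizes it and visits only narrow
markings.

\begin{lemma}\label{lem:full}
For $r\le3$, the full pairs are realizable and form a simple set.
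\end{lemma}
\begin{proof}
The set is given by $2r$ inequalities. Let $(s,x)$ be full, and let $x$ consist
of $c\ge1$ transitions. The vectors $e(\theta)-e(x)/c$, taken with
multiplicities, have sum zero and maximum norm at most~$2\Delta$. Order them by
Fact~\ref{f:steinitz}. After $i$ steps, the marking differs from
$s+(i/c)\,e(x)$ by at most $6\Delta$ in each place. That vector is a convex
combination of two full markings. So every place always has at least $\Delta$
tokens, and every step is enabled.
\end{proof}

\begin{lemma}\label{lem:narrow}
For $r\le3$, the narrow pairs form a simple set.
\end{lemma}
\begin{proof}
A pushdown automaton can store a narrow marking~$s$. It keeps the numbers
$\min\{s_i,M\}$ in its state. At most one place exceeds~$M$, and the excess is
kept as the stack height. The automaton can add or remove a single token. It
blocks if a token is missing or if the marking would stop being narrow.

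Starting from the zero marking, the automaton first reads letters from
$\{1,\dots,r\}$, where letter~$i$ adds a token to place~$i$. It then reads
letters from~$\Theta$. For~$\theta$, it removes $\inp(\theta)$ and then adds
$\outp(\theta)$, token by token. It may accept whenever it is not in the middle
of processing a letter. Each intermediate marking is bounded by the marking
before or the marking after the transition, so it is narrow if these two are.
Hence the letter-count vectors of the accepted words are exactly the narrow
pairs. The automaton has polynomial size, and Fact~\ref{f:parikh} applies.
\end{proof}

\begin{lemma}\label{lem:two}
For $r=2$, the realizable pairs form a simple set.
\end{lemma}
\begin{proof}
With two places, a marking that is not narrow is full. If a firing sequence
visits such markings, cut it at the first and at the last visit. The middle part
gives a full pair. Each outer part is empty or consists of a narrow sequence and
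one more step. So the realizable pairs are exactly the compositions of at most
five trivial, narrow, or full pairs.
\end{proof}

With three places, a marking can be neither narrow nor full. We then try to fill
the deficient place at both ends of the sequence and to rearrange the middle.
Pumping up both ends is familiar from reachability
algorithms~\cite{Mayr,Kosaraju}. Here, however, we may use only the steps that
the given sequence already contains. When they do not suffice, the sequence
splits into few pieces that each behave as in a net with two places.

\begin{proof}[Proof of Theorem~\ref{thm:net}]
By adding unused places, we may assume $r=3$. Call $(s,x)$ \emph{planar} if
there is a place~$i$ such that
\begin{itemize}
\item[(a)] the pair becomes realizable when place~$i$ is deleted, and
\item[(b)] $s_i+\sum_\theta x_\theta\min\{0,e_i(\theta)\}\ge\inp_i(\theta')$ for
every $\theta'$ with $x_{\theta'}>0$.
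\end{itemize}
By~(b), place~$i$ blocks no step, whatever the order. Planar pairs are therefore
realizable, and by Lemma~\ref{lem:two} they form a simple set. Call a pair
\emph{basic} if it is trivial, full, narrow, or planar. It remains to show that
every realizable pair is a composition of $O(\Delta^2)$ basic pairs.

First consider a \emph{monotone} firing sequence, in which the content of some
place~$i$ never increases or never decreases. Cut out every step that changes
this content from or to a value below~$\Delta$. There are at most $\Delta$ such
steps. In each remaining stretch, the content is constant or always at
least~$\Delta$. By monotonicity, the left side of~(b) for the stretch is its
smallest content. So (b) holds in both cases, and the stretch gives a planar
pair. A monotone sequence thus yields a composition of at most $2\Delta+1$ basic
pairs.

Now consider any firing sequence that visits a non-narrow marking. The parts
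before the first and after the last such visit account for at most four basic
pairs. Let the part~$\pi$ between these visits lead from $s$ to~$s'$. Choose a
place~$i$ such that both other places have at least $M$ tokens in~$s$. Choose
$i'$ in the same way for~$s'$. A step is \emph{rising} if it increases
place~$i$, and \emph{falling} if it decreases place~$i'$.

\emph{Case 1: $\pi$ can be cut into a prefix with at least $K$ rising steps and
a suffix with at least $K$ falling steps.} From~$s$, fire only the first $K$
rising steps, in their original order. The skipped steps do not increase
place~$i$. So each fired step finds at least as many tokens there as it did
in~$\pi$. The other two places keep at least $M-K\Delta=K\ge\Delta$ tokens.
Hence all $K$ steps are enabled, and they lead to a full marking.

Apply the same argument to the reverse of~$\pi$, in the net with $\inp$ and
$\outp$ exchanged. It shows that the last $K$ falling steps can be fired from a
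full marking and lead to~$s'$. The two groups of steps are disjoint. All other
steps of~$\pi$ together have exactly the effect that connects the two full
markings. We obtain a composition of $2K$ trivial pairs and one full pair.

\emph{Case 2: there is no such cut.} Cut $\pi$ right after its $K$th rising
step, or at its end if it has fewer rising steps. The prefix has at most $K$
rising steps, and the suffix has fewer than $K$ falling steps. Cut out these
steps. At most $2K+2$ stretches remain. Place~$i$ never increases within a
stretch of the prefix, and place~$i'$ never decreases within a stretch of the
suffix. All stretches are thus monotone, and we obtain $O(K\Delta)=O(\Delta^2)$
basic pairs.
\end{proof}

The sweep shows that the number of places in Theorem~\ref{thm:net} cannot be
raised. The example is of the same kind as the one of Hopcroft and
Pansiot~\cite{HP}.

\begin{proposition}\label{prop:four}
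There is a Petri net with four places whose realizable pairs do not form a
semilinear set.
\end{proposition}
\begin{proof}
Take one transition for each of $\jA,\jB^+,\jB^-,\jS$. For a job of length~$p$,
the vector $\inp$ consists of its shape and its register requirement, and
$\outp=(p,p,p,p)$. Starting from $(4,4,4,4)$, each place holds four plus its
balance, and being enabled is exactly condition~\eqref{eq:guard}. By the proof
of Lemma~\ref{lem:sweep}, the largest number of steps~$\jA$ in a firing sequence
with $2\mu$ steps~$\jS$ is $\sum_{j=1}^{\mu}2j=\mu(\mu+1)$. If the realizable
pairs were semilinear, this finite maximum would grow at most linearly in~$\mu$.
\end{proof}

\subsection{Applying Structured Firing Sequences}

\begin{theorem}\label{thm:fpt}
For $r\le3$, $1|\nr=r|\cmax$ can be solved in
$2^{(\amax+\kappa)^{O(1)}}\cdot|I|^{O(1)}$ time. This holds even if all numbers
are binary and the supply is given regime by regime. If identical jobs are given
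with binary multiplicities, the optimal makespan can be computed within the same
bound.
\end{theorem}

We use two observations of Bentert et al.~\cite[Lemmas 1 and~2]{BBGKN}. First,
delaying jobs without reordering them never violates a resource constraint. So
some optimal schedule starts at an integer time $g\le\umax$ and never idles
afterwards. We call such a feasible schedule a \emph{$g$-schedule}. Second, we
may assume that a $g$-schedule processes jobs with equal requirements by
non-increasing length. Sorting them within their positions preserves the
requirement of every prefix and shortens no prefix. As
in~\cite[Theorem~5]{BBGKN}, which builds on~\cite{BFNST}, this lets us treat
processing times as concave functions.

In a regime of rate~$\rho$, job~$J_j$ acts as a transition that takes $a_j$ and
returns $p_j\rho$. Neither $p_j$ nor $\rho$ is bounded by the parameter, so we
truncate both at $A:=\amax+1$. Put $\bar p_j:=\min\{p_j,A\}$, and let $\bar\rho$
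have the entries $\min\{\rho_i,A\}$. A job is \emph{long} if $p_j\ge A$, and
\emph{short} otherwise. Its \emph{type} is $(a_j,\bar p_j)$. The set $\Theta$ of
occurring types has at most $A^4$ members. The net $\mathcal N_\rho$ has, for
each type $(a,\bar p)$, a transition with $\inp=a$ and $\outp=\bar p\bar\rho$.
Thus we can take $\Delta=A^2$.

For $x\in\N^\Theta$, let $a(x)$ and $\bar p(x)$ be the total requirement and the
total truncated length of $x_\theta$ jobs of each type~$\theta$. Let
$\tau_\theta(z)$ be the total true length of the $z$ longest jobs of
type~$\theta$.

We give each regime three consecutive \emph{segments} and number all segments
chronologically. A \emph{$g$-plan} assigns to each segment $h=1,\dots,3\kappa$ a
vector $x_h\in\N^\Theta$ and a time $T_h\in\N$. With
$y_h:=x_1+\dots+x_{h-1}$ and $s_h:=b(T_h)-a(y_h)$, it must satisfy the following
conditions.
\begin{itemize}
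\item[(P1)] The vector $\sum_hx_h$ counts exactly the jobs of the instance.
\item[(P2)] $T_h\le g+\sum_\theta\tau_\theta(y_{h,\theta})$ for every~$h$.
\item[(P3)] Let $x_h\ne0$, and let segment~$h$ belong to the regime
$[\alpha,\beta]$ of rate~$\rho$, where $\beta=\infty$ for the last regime. Then
$\alpha\le T_h\le\beta$. If $h$ is the first or second segment of the regime,
then $T_h+\bar p(x_h)\le\beta$ and $(s_h,x_h)$ is realizable
in~$\mathcal N_\rho$. If it is the third, then $s_h\ge a(x_h)$.
\end{itemize}

\begin{lemma}\label{lem:plan}
There is a $g$-schedule if and only if there is a $g$-plan.
\end{lemma}
\begin{proof}
Given a $g$-plan, process the segments one after another from time~$g$. Order a
first or second segment by a realizing firing sequence, and a third segment
arbitrarily. Use the jobs of each type by non-increasing length. By~(P2),
segment~$h$ starts no earlier than~$T_h$. For a third segment, (P3) now gives
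feasibility. In another segment, consider a job whose predecessors within the
segment have count vector~$z$. It starts no earlier than $T_h+\bar p(z)$, which
lies in the regime. Its stock is therefore at least
$s_h+\bar p(z)\bar\rho-a(z)$. This is the current marking of the firing
sequence, so it covers the job's requirement.

Conversely, take a $g$-schedule in which jobs with equal requirements are sorted
by non-increasing length. Set $T_h:=0$ for all segments that remain empty below.
Consider a regime $[\alpha,\beta]$ of rate~$\rho$ in which some job starts. The
last such job forms the third segment. The others form a sequence~$\pi$ that
starts and ends within $[\alpha,\beta]$. If $\pi$ has no long job, it forms the
first segment. Otherwise, move all later long jobs of~$\pi$ directly behind its
first long job, keeping their order. The first segment then ends with the last
long job, and the remaining short jobs form the second segment.

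Let $T_h$ be the starting time of segment~$h$ after this rearrangement. The
order within each type is unchanged, so (P2) holds with equality for nonempty
segments. Condition~(P1), the time bounds in~(P3), and the condition on third
segments are immediate. We show that the first two segments are firing sequences
of~$\mathcal N_\rho$, each from its true initial stock~$s_h$. Fix a
resource~$i$.
\begin{itemize}
\item Let $\rho_i=0$. The stock at the start of~$\pi$ covers all of~$\pi$, in
any order.
\item Let $\rho_i\ge A$. The first job of~$\pi$ and its stock are unchanged.
Every job of~$\pi$ leaves at least $A$ units for the next one, both in the net
and in the schedule.
\item Let $0<\rho_i<A$. Then truncation affects only long jobs. Up to and
including the first long job, each job finds its original stock. Each further
long job directly follows a long job and so finds at least $A\rho_i\ge A$
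tokens. The second segment starts from the true stock and contains only short
jobs, so its markings are the true stocks. Each of its jobs is preceded by all
its original predecessors and possibly by further long jobs of~$\pi$. Such a
long job~$J_j$ changes the true stock by $p_j\rho_i-(a_j)_i\ge0$. So the stock
is at least the original one.
\end{itemize}
Thus all steps are enabled, and (P3) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
Fix~$g$. On a regime $[\alpha,\beta]$ of rate~$\rho$, we have
$b(T)=b(\alpha)+(T-\alpha)\rho$. By Theorem~\ref{thm:net}, conditions (P1)
and~(P3) are therefore expressed by a formula of size $\kappa A^{O(1)}$.

For~(P2), introduce variables $w_{h,\theta}$ with
$T_h\le g+\sum_\theta w_{h,\theta}$ and
$w_{h,\theta}\le\tau_\theta(y_{h,\theta})$. The function $\tau_\theta$ is
concave. On its domain it is the minimum of affine functions with integer
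coefficients, one for each distinct length of type~$\theta$. So (P2) amounts to
polynomially many linear inequalities and at most $3\kappa A^4$ new variables.

By Fact~\ref{f:ilp} and Lemma~\ref{lem:plan}, we can decide within the claimed
time whether there is a $g$-schedule. A binary search over $0,\dots,\umax$ finds
the least such~$g$ or shows that the instance is infeasible. The optimal
makespan is $g+\sum_jp_j$.

If the jobs are listed individually, we also construct the schedule. To obtain a
firing sequence for a realizable pair, we repeatedly fire one of its enabled
transitions for which the remaining pair is still realizable. Each such test
uses Theorem~\ref{thm:net} and Fact~\ref{f:ilp}.
\end{proof}

\section{A Look at Multiple Machines}

A machine that feeds another machine behaves like a steady supply. Our results
thus extend to some classical multi-machine problems.

In \emph{two-stage assembly scheduling}~\cite{LCL,Potts}, each job~$J_j$ needs
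one component from each of $r$ feeder machines. Feeder~$i$ takes $(a_j)_i$ time
units for it. Once all its components are ready, the job can be processed for
$p_j$ time units on a common assembly machine.

\begin{corollary}
With at most three feeders, minimizing the makespan in two-stage assembly
scheduling is fixed-parameter tractable in the largest feeder time. The assembly
times may be arbitrary positive integers.
\end{corollary}
\begin{proof}
Given the schedule of the assembly machine, each feeder may as well work in the
same order and without idling. So feeder~$i$ is a resource with $b_i(t)=t$. We
stop all deliveries once every total requirement is covered. Then $\kappa\le3$,
and Theorem~\ref{thm:fpt} applies.
\end{proof}

In a \emph{flow shop}, every job visits the machines $1,\dots,m$ in this order,
with a positive integer processing time on each. In a \emph{permutation}
schedule ($\prmu$), all machines process the jobs in the same order. Makespan
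minimization is strongly NP-hard already for three machines~\cite{GJS}.

\begin{theorem}\label{thm:flow}
$F3||\cmax$ and $F4|\prmu|\cmax$ can be solved in
$2^{\pmax^{O(1)}}\cdot|I|^{O(1)}$ time. If identical jobs are given with binary
multiplicities, the optimal makespan can be computed within the same bound.
\end{theorem}
\begin{proof}
On three machines, some optimal schedule is a permutation
schedule~\cite{Johnson}. So we consider permutation schedules on $m\in\{3,4\}$
machines. Give each machine~$i$ a clock~$c_i$, initially zero. We build a net
with $m-1$ places, where place~$i$ holds $c_{i+1}-c_i$ tokens.

For each occurring vector $(p^1,\dots,p^m)$ of processing times, there is a
\emph{job transition} with $\inp=(p^1,\dots,p^{m-1})$ and
$\outp=(p^2,\dots,p^m)$. It stands for running such a job on each machine~$i$
during $[c_i,c_i+p^i)$ and advancing the clocks accordingly. It is enabled
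exactly if $c_i+p^i\le c_{i+1}$ for all $i<m$, which is the flow shop constraint
for this job. For each machine~$i$, there is also an \emph{idle transition} that
advances $c_i$ by one. It takes a token from place~$i$ if $i<m$ and adds one to
place $i-1$ if $i>1$.

A firing sequence from the zero marking describes a permutation schedule whose
makespan is at most the final value of~$c_m$. Conversely, take a permutation
schedule with integer starting times. Before each job, advance $c_m,\dots,c_1$,
in this order, to the job's starting times on these machines. The starting times
increase with the machine index, so all these idle transitions are enabled. The
job transition is then enabled as well. At the end, $c_m$ is the makespan.

Hence a makespan of at most~$C$ is possible if and only if there is a realizable
pair $(0,x)$ with two properties. First, $x$ has the given multiplicities on the
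job transitions. Second, the load of machine~$m$ plus the number of its idle
transitions is at most~$C$. The net has $\Delta=\pmax$ and at most $\pmax^4+4$
transitions. Theorem~\ref{thm:net}, Fact~\ref{f:ilp}, and a binary search
for~$C$ give the optimum. For individually listed jobs, the optimal~$C$ is at
most $4n\pmax$, and a firing sequence is recovered as in the proof of
Theorem~\ref{thm:fpt}.
\end{proof}

\section{Conclusion}

For small requirements, few supply dates give fixed-parameter tractability for
every fixed number of resources~\cite{BBGKN}. Few supply changes do so exactly
for up to three resources, unless $\mathrm{FPT}=\mathrm{W[1]}$. This is also the
largest number of places for which the count vectors of firing sequences are
always semilinear. Our algorithms serve to classify the problems, and the
polynomials in their exponents are too large for practical use.

Several questions remain. Our reduction uses long jobs and a number of regimes
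that grows with the clique size. It does not settle four resources with unit
processing times, or assembly scheduling with four feeders. Likewise,
Theorem~\ref{thm:net} does not reach $F5|\prmu|\cmax$, for which we prove no
hardness. Finally, it would be interesting to find the corresponding thresholds
for deliveries that repeat with a short period and for identical parallel
machines. In both settings the schedule carries a finite state in addition to
the stocks, so fewer resources may suffice to build a sweep.

\end{document}
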